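# Online Mixed Discrete and Continuous Optimization: Optimal Regret Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online mixed discrete and continuous optimization, a decision maker repeatedly picks at most $H$ of $n$ elements together with a point of a convex set, and observes one or two values of an adversarial reward. Ye, Chi, Liu, Wang and Gupta bound the dynamic $\alpha$-regret under two-point feedback by $\tilde O(T^{5/6})$, where $\alpha$ is the greedy ratio determined by the submodularity ratio and the curvature. We give an efficient algorithm with $\alpha$-regret $\tilde O(T^{2/3})$ that needs neither strong concavity nor knowledge of these two parameters. We prove that the exponent $2/3$ is optimal among bounds that are polynomial in $n$ and $H$ and uniform in the curvature. For $H=1$ we improve the two-point exponent from $3/4$ to the optimal $1/2$. We also obtain guarantees for every $H$ under single-point feedback.

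## 1 Introduction

Many sequential decisions have a discrete part and a continuous part. One selects sensors and assigns power to them, or selects features and fits their coefficients. If the environment is unknown and changing, both parts must be learned from the same observed rewards. Ye et al. [1] formulated this task as Online Mixed Discrete and Continuous Optimization (OMDCO). They gave sublinear bounds on the dynamic regret and left lower bounds open. This paper determines the optimal exponent of the horizon $T$ in their two-point feedback model. We first review the closest work.

For a purely discrete decision, the basic results concern multi-armed bandits [2] and submodular bandits. In the latter, $(1-1/e)$-regret of order $T^{2/3}$ is known for cardinality constraints [3] and for matroids [4]. Under a cardinality constraint, Nikolaou and Terzi [5] recently obtained order $\sqrt T$, and Quinn and Aggarwal [6] obtained a bound independent of $T$. Both pay for exploration with the gap between $1-(1-1/H)^H$ and $1-1/e$. These two bounds use a fixed comparator, and they do not cover the curvature-dependent greedy ratio [8, 9] used in [1]. Tajdini et al. [7] prove a $T^{2/3}$ lower bound against a robust greedy benchmark, which does not imply a lower bound on the $\alpha$-regret.

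For a purely continuous decision, gradient ascent [10] can be run with gradients estimated from one value [11] or two values [12, 13]. Several bandit learners can be combined if the master algorithm compensates those that it rarely selects [14, 15].

For mixed decisions, a $\sqrt T$ rate is known in the special case of stochastic linear rewards [16]. For the adversarial problem we know of no improvement on [1]. The table compares exponents of $T$ when the variation of the comparator is bounded. Here $\kappa$ is the submodularity ratio and $c$ is the curvature.

| Budget | Feedback | Ye et al. [1] | This paper |
|---|---|---|---|
| $H=1$ | two-point | $3/4$ ($1/2$ if strongly concave) | $1/2$, optimal |
| $H=1$ | single-point | $7/8$ | $3/4$ |
| $H\ge2$ | two-point | $5/6$ ($2/3$ if strongly concave) | $2/3$, optimal |
| $H\ge2$ | single-point | none | $4/5$ |
| $H\ge2$, fixed known $\kappa,c>0$ | single-point | none | $0$ |

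Our contributions address three difficulties. First, a poor continuous action can hide a good element. We give each element its own continuous learner, so that only the errors relevant to the comparison enter the regret. Second, repeated draws of an element destroy a curvature-dependent ratio, and the usual rounding methods require submodularity. We construct a sampler without replacement that linearizes the greedy guarantee for all $\kappa$ and $c$ (Proposition 3). Third, a lower bound must survive the exploration methods of [5, 6]. We use nearly modular rewards for which a typical set of full size reveals nothing about the optimum. The main results are Theorems 2 and 3.

**Notation and Terminology.** We write $[n]=\{1,\dots,n\}$, $S+i=S\cup\{i\}$ and $g(i\mid S)=g(S+i)-g(S)$. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbb I\{\cdot\}$ is the indicator of an event. The Euclidean unit ball and sphere are $\mathbb B$ and $\mathbb S$, and $\Pi$ denotes Euclidean projection. The notation $\tilde O$ hides logarithms and polynomial factors in the constants $d,C,G,D,1/r$ introduced below.

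## 2 Problem Formulation and Preliminaries

Let $T\ge3$ and $\mathcal I=\{S\subseteq[n]:|S|\le H\}$. In round $t$, an adversary who knows the past fixes $f_t:2^{[n]}\times\mathcal X\to\mathbb R_{\ge0}$. The decision maker, who does not see $f_t$, plays $(S_t,\mathbf x_t)\in\mathcal I\times\mathcal X$. Let $(S_t^\star,\mathbf x_t^\star)$ be a maximizer of $f_t$ on $\mathcal I\times\mathcal X$, fixed together with $f_t$, and let $C_t=f_t(S_t^\star,\mathbf x_t^\star)$. The dynamic $\alpha$-regret is

$$R(\alpha)=\mathbb E\sum_{t=1}^T\big(\alpha C_t-f_t(S_t,\mathbf x_t)\big).$$

We write $\mathbb E_t$ for expectation given the past, $f_t$ and its maximizer. The following assumptions come from [1].

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $r\mathbb B\subseteq\mathcal X\subseteq D\mathbb B$ with $r>0$.

**Assumption 2.** There are $C,G>0$ such that, for all $t$ and $S\in\mathcal I$, the function $f_t(S,\cdot)$ is concave, $G$-Lipschitz and at most $C$.

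**Assumption 3.** Each set function $g_t=f_t(\cdot,\mathbf x_t^\star)$ is nondecreasing, and $g_t(\emptyset)=0$.

In [1], Assumption 2 is stated for $|S|=H$, but it is also applied to the smaller sets that the algorithm there plays. We state it in the form in which it is used. By Assumption 3 we may pad $S_t^\star$ with its smallest missing indices, so we take $|S_t^\star|=H$. Padding does not increase the variation, which we measure by

$$V^S=1+\sum_{t<T}\mathbb I\{S_t^\star\ne S_{t+1}^\star\},\qquad V^{\mathbf x}=\sum_{t<T}\|\mathbf x_t^\star-\mathbf x_{t+1}^\star\|,\qquad \mathcal V=V^S+\frac{V^{\mathbf x}}D .$$

The algorithms take a tuning parameter $B\ge1$, and the bounds involve

$$\Upsilon=1+\mathbb E[\mathcal V]/B .$$

The choice $B=1$ requires no knowledge of the variation and gives bounds linear in $\mathbb E[\mathcal V]$, as in [1]. If $B\ge\mathbb E[\mathcal V]$, then $\Upsilon\le2$.

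**Partial information pattern.** Under single-point feedback only $f_t(S_t,\mathbf x_t)$ is observed. Under two-point feedback, as used by the algorithms of [1], the value $f_t(S_t,\tilde{\mathbf x}_t)$ at one further point $\tilde{\mathbf x}_t\in\mathcal X$ is also observed. The set $S_t$ is the same in both evaluations.

## 3 Results on Subset Tracking and Online Concave Optimization

We use two standard methods in slightly adapted forms. Their proofs are in Appendix A.

### 3.1 Tracking a subset with linear gains

For $\theta\in(0,1]$ define

$$\mathcal Y_\theta=\Big\{(1-\theta)\mathbf p+\theta\tfrac Hn\mathbf 1:\ \mathbf p\in[0,1]^n,\ \mathbf 1^\top\mathbf p=H\Big\},$$

and let $K(\mathbf q,\mathbf y)=\sum_i\big(q_i\ln(q_i/y_i)-q_i+y_i\big)$. Start from $\mathbf y_1=\frac Hn\mathbf 1$. Given a gain vector $\mathbf a_t$ and a rate $\gamma>0$, set

$$\mathbf y_{t+1}=\arg\min_{\mathbf y\in\mathcal Y_\theta}K\big(\mathbf y,(y_{t,i}e^{\gamma a_{t,i}})_{i\in[n]}\big).\tag{1}$$

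This is the projection method of Herbster and Warmuth [18]. The minimizer is found by rescaling and clipping the coordinates.

**Proposition 1.** Suppose that $\gamma a_{t,i}\le1$ for all $t,i$. If the sequence $\mathbf q_t\in\mathcal Y_\theta$ changes at most $V-1$ times, then

$$\sum_t\mathbf a_t^\top(\mathbf q_t-\mathbf y_t)\le\frac{VH\ln(n/\theta)}\gamma+\gamma\sum_t\sum_iy_{t,i}a_{t,i}^2 .$$

### 3.2 Weighted gradient ascent with partial information

Fix $\xi\in(0,1]$, $\delta\in(0,\xi r]$ and $\eta>0$. A *center* is a stored point $\mathbf z\in(1-\xi)\mathcal X$, initially $\mathbf 0$. To *probe* a function $h$ from $\mathbf z$ with weight $\omega\ge0$, draw $\mathbf u$ uniformly from $\mathbb S$ and play $\mathbf x=\mathbf z+\delta\mathbf u$. Then form the estimate of [11, 12],

$$\mathbf v=\frac d\delta h(\mathbf x)\mathbf u\ \ \text{(single-point)},\qquad \mathbf v=\frac d{2\delta}\big(h(\mathbf x)-h(\mathbf z-\delta\mathbf u)\big)\mathbf u\ \ \text{(two-point)},$$

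and replace $\mathbf z$ by $\Pi_{(1-\xi)\mathcal X}(\mathbf z+\eta\omega\mathbf v)$. Both points $\mathbf z\pm\delta\mathbf u$ lie in $\mathcal X$.

For single-point feedback put $\sigma_t=dC_t/\delta$ and $\sigma=dC/\delta$. For two-point feedback put $\sigma_t=\sigma=G\sqrt{2d}$. In both cases let

$$\beta_t=\min\Big\{3GD\xi,\ \Big(\xi+\frac\delta{\xi r}\Big)C_t\Big\}.$$

**Proposition 2.** Suppose that in each round at most one of several centers is used, to probe a concave $G$-Lipschitz function $h_t:\mathcal X\to[0,C_t]$. Let $\iota_t$ be a sequence of labels of centers with $V-1$ changes. Let $\bar\omega_t$ be the weight with which center $\iota_t$ is used in round $t$, and zero if it is not used. If $h_t,C_t,\iota_t,\bar\omega_t$ and $\mathbf x_t^\star\in\mathcal X$ are determined before the direction of round $t$ is drawn, then

$$\mathbb E\sum_t\bar\omega_t\big(h_t(\mathbf x_t^\star)-h_t(\mathbf x_t)\big)\le\mathbb E\Big[\frac{2D(DV+V^{\mathbf x})}\eta+\sum_t\Big(\frac\eta2\sigma_t^2\bar\omega_t^2+\beta_t\bar\omega_t\Big)\Big].$$

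## 4 Algorithm Design and Regret Analysis for OMDCO

We begin with $H=1$, because its algorithm is a subroutine for $H\ge2$. The lower bound comes last. The proofs are in Appendix B.

### 4.1 OMDCO with $H=1$

We identify singletons with elements. Each element has its own center, which is updated with an importance weight. A rarely played element therefore learns slowly. We offset this by a bonus in its gain, an idea taken from [2, 15].

> **Algorithm 1** (OMDCO with $H=1$)
>
> Keep a center $\mathbf z^i$ for each $i\in[n]$, and set $\mathbf y_1=\mathbf 1/n$. In round $t$:
>
> 1. Draw $i_t\sim\mathbf y_t$. Probe $f_t(i_t,\cdot)$ from $\mathbf z^{i_t}$ with weight $1/y_{t,i_t}$.
> 2. Apply (1) with $a_{t,i}=\big(\eta\sigma^2-(C-f_t(i_t,\mathbf x_t))\,\mathbb I\{i=i_t\}\big)/y_{t,i}$.

**Theorem 1.** Let Assumptions 1 and 2 hold with $H=1$. Take $\ell\ge\ln(nT)$, put $M=C\sqrt\ell+\sigma D$, and run Algorithm 1 with

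$$\theta=\frac MC\sqrt{\frac{nB}T},\qquad\gamma=\frac1C\sqrt{\frac{\ell B}{nT}},\qquad\eta=\frac D\sigma\sqrt{\frac B{nT}} .$$

(If $\theta>1/2$, play arbitrarily.) Then

$$R(1)\le3M\sqrt{nBT}\,\Upsilon+3GD\xi T.\tag{2}$$

The same bound holds against any comparator sequence $(i_t^\star,\mathbf x_t^\star)$ whose $t$-th term is fixed before round $t$ is played. For $\ell=\ln(nT)$ and $\delta=\xi r$ it gives the following.

(a) With two-point feedback and $\xi=1/T$,

$$R(1)\le3\big(C\sqrt{\ln(nT)}+GD\sqrt{2d}\big)\sqrt{nBT}\,\Upsilon+3GD .$$

(b) With single-point feedback and $\xi=\min\{1,(nB/T)^{1/4}\}$, we have $R(1)\le\tilde O\big((nB)^{1/4}T^{3/4}\big)\Upsilon$.

• **Comparison to existing works.** The exponents in [1, Section 4.1] are $3/4$ and $7/8$, and the exponent $1/2$ is stated there only under strong concavity. Those bounds involve the path length of the maximizers of $f_t(i_t,\cdot)$. This quantity depends on the algorithm's own choices and can grow even when $f_t$ never changes. Theorem 1 involves only the comparator.

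• **Optimality.** For $n\ge2$ and $nV\le T$, repeating the Bernoulli construction of [2, Theorem 5.1] on $V$ blocks forces regret $\Omega(C\sqrt{nVT})$. If all rewards of a round are generated from one uniform variable, the better arm is a maximizer in every round of its block. Thus (a) is optimal in $n$, $V^S$ and $T$, up to a logarithm.

### 4.2 OMDCO with $H\ge2$

Assume $2\le H<n$. (If $H=n$, always play $[n]$ and use Theorem 1 with one element.) Let $\kappa,c\in[0,1]$ be constants such that every $g_t$ has submodularity ratio at least $\kappa$ and curvature at most $c$. This means that

$$\sum_{i\in\Omega\setminus S}g_t(i\mid S)\ge\kappa\big(g_t(S\cup\Omega)-g_t(S)\big)\quad\text{for all }S,\Omega,\tag{3}$$

$$g_t(i\mid\Omega)\ge(1-c)\,g_t(i\mid S)\quad\text{for all }S\subseteq\Omega,\ i\notin\Omega.\tag{4}$$

The ratio and the remaining assumption are those of [1, Section 4.2]:

$$\alpha=\frac{1-e^{-c\kappa}}c=\kappa\int_0^1e^{-c\kappa s}\,ds,$$

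where the integral also covers $c=0$.

**Assumption 4.** For all $t$, $S\in\mathcal I$ and $\mathbf x\in\mathcal X$, we have $f_t(S,\mathbf x)\le f_t(S,\mathbf x_t^\star)$.

We first describe the sampler. Its inputs are $\lambda\in[0,1]$ and $\mathbf y\in(0,1)^n$ with $\mathbf 1^\top\mathbf y=H$. For $P\in\mathcal I$ put

$$b_i=\lambda+(1-\lambda)y_i,\qquad m(P)=\sum_{i\notin P}y_i,\qquad A(P)=\frac1{m(P)}\sum_{l=0}^{H-|P|-1}\Big(1-\frac\lambda{m(P)}\Big)^l .$$

We have $m(P)\ge H-|P|$, strictly if $P\neq\emptyset$. Hence $0\le A(P)\le1$, and $A(P)<1$ if $P\ne\emptyset$. For $|P|<H$ and $i\notin P$ define

$$\pi(i\mid P)=\frac{\tau(P)\,y_i}{1-b_iA(P+i)},\qquad\tilde A(P)=\tau(P)+\sum_{i\notin P}\pi(i\mid P)A(P+i),\tag{5}$$

where $\tau(P)$ normalizes $\pi(\cdot\mid P)$ to a probability distribution. For $\lambda=0$, these are the probabilities of Brewer's survey sampling method [17]. The value $A(\emptyset)$ does not depend on $\mathbf y$, and we denote it by $A_\lambda$.

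> **Algorithm 2** (Sampler with inputs $\mathbf y,\lambda$)
>
> 1. Set $P_0=\emptyset$ and $\zeta_0=1$.
> 2. For $k=1,\dots,H$, set $\zeta_k=\zeta_{k-1}A(P_{k-1})/\tilde A(P_{k-1})$ and $\mu_k=\zeta_k\tau(P_{k-1})$. Draw $s_k\sim\pi(\cdot\mid P_{k-1})$ and set $P_k=P_{k-1}+s_k$.
> 3. Set $W=\sum_k\mu_k$, and draw $J\in[H]$ with probabilities $\mu_k/W$.
> 4. If $i\notin P_{J-1}$, set $(Q_i,w_i)=(P_{J-1},W)$. If $i=s_l$ with $l<J$, set $(Q_i,w_i)=(P_{l-1},(1-\lambda)W)$.
> 5. Return $P_H$ and the pairs $(Q_i,w_i)$, $i\in[n]$.

**Proposition 3.** For each $i$ we have $Q_i+i\in\mathcal I$, $0\le w_i\le H$, $\mathbb E w_i\le1$ and $\mathbb E w_i^2\le2$. Let $g$ be nondecreasing with $g(\emptyset)=0$, and let it satisfy (3) and (4) with $c\kappa\le\lambda$. Then for every $O\in\mathcal I$,

$$\kappa A_\lambda\,g(O)-\mathbb E\,g(P_H)\le\sum_{i=1}^n\big(\mathbb I\{i\in O\}-y_i\big)\,\mathbb E\big[w_i\,g(i\mid Q_i)\big].\tag{6}$$

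Inequality (6) is a linearization in the sense of [19], and it is feasible in the sense of [6]. Learning from such an inequality by signed exploration is an established method; see [4, 6]. What is new here is the construction for general $(\kappa,c)$ and its coupling with the continuous variable.

> **Algorithm 3** (OMDCO with $H\ge2$)
>
> Take a set $\Lambda\subset[0,1]$ of size $L$ and a probability $\rho\in(0,1]$, and put $N=2nL/\rho$. For each $\lambda\in\Lambda$ keep a vector $\mathbf y^\lambda\in\mathcal Y_\theta$ and centers $\mathbf z^{\lambda,0},\dots,\mathbf z^{\lambda,n}$. Keep a copy $\mathcal M$ of Algorithm 1 with ground set $\Lambda$. In round $t$:
>
> 1. For each $\lambda$ run Algorithm 2 on $(\mathbf y_t^\lambda,\lambda)$, and call the returned set $S_t^\lambda$.
> 2. With probability $1-\rho$, *exploit*: let $\mathcal M$ play one round with reward $(\lambda,\mathbf x)\mapsto f_t(S_t^\lambda,\mathbf x)$.
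> 3. Otherwise, *explore*. Simulate one round of $\mathcal M$ with the zero reward. Draw $\lambda\in\Lambda$, $i\in[n]$ and a sign uniformly, and take $(Q_i,w_i)$ from the run for $\lambda$.
>    - If the sign is $+$, play $S_t=Q_i+i$ and probe $f_t(S_t,\cdot)$ from $\mathbf z^{\lambda,i}$ with weight $Nw_i$.
>    - If the sign is $-$, play $S_t=Q_i$ and probe $f_t(S_t,\cdot)$ from $\mathbf z^{\lambda,0}$ with weight $Nw_iy^\lambda_{t,i}/H$.
>    - Update $\mathbf y^\lambda$ by (1), with gain $\pm Nw_if_t(S_t,\mathbf x_t)$ in coordinate $i$ according to the sign, and zero in the other coordinates.

Each round takes time polynomial in $n$, $d$ and $L$, apart from projections onto $(1-\xi)\mathcal X$.

**Theorem 2.** Let Assumptions 1–4 hold. In parts (a) and (b), take

$$\Lambda=\Big\{\big(1-\tfrac1{2H}\big)^l:\ l=0,1,\dots,\lceil2H\ln T\rceil\Big\},$$

which does not depend on $\kappa$ or $c$. If $c\kappa$ is known, one may take $\Lambda=\{c\kappa\}$ instead. Put $\ell=\ln(nLT)$ and $M=C\sqrt\ell+\sigma D$, and set

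$$\theta=\frac1T,\qquad\delta=\xi r,\qquad\gamma=\frac1C\sqrt{\frac{\ell B}{NT}},\qquad\eta=\frac D\sigma\sqrt{\frac B{NT}} .$$

Tune $\mathcal M$ by Theorem 1 with the same $\ell,B,\xi,\delta$.

(a) With two-point feedback, $\xi=1/(HT)$ and $\rho=\min\{1,(H^2M^2nLB/(C^2T))^{1/3}\}$,

$$R(\alpha)\le10\,(CM^2H^2nLB)^{1/3}\,T^{2/3}\,\Upsilon+8GD=\tilde O\big(H(nB)^{1/3}T^{2/3}\big)\Upsilon .$$

(b) With single-point feedback, $\rho=\min\{1,(H^4nLB/T)^{1/5}\}$ and $\xi=\rho/H$,

$$R(\alpha)\le\tilde O\big(H(nB)^{1/5}T^{4/5}\big)\Upsilon .$$

(c) Suppose that $\kappa,c>0$ are known, and let $\xi=c\kappa^2/(240H^2)$. With single-point feedback and the parameters given in Appendix B.3,

$$R(\alpha)\le Cn\Big(\frac{\ln(n/\xi)}{\xi^2}+\frac{d^2D^2}{r^2\xi^6}\Big)\mathbb E[\mathcal V].$$

• **Choices of parameters and factors in the regret bounds.** With $B=1$, part (a) gives $\tilde O(Hn^{1/3}T^{2/3}\,\mathbb E[\mathcal V])$. The corresponding bound in [1] is $\tilde O(n\sqrt H\,T^{5/6}\,\mathbb E[\mathcal V])$. Since $Hn^{1/3}\le n\sqrt H$, the factor in $n$ and $H$ also improves. The factor in $d$ falls from $d^2$ to $d^{1/3}$. If $c\kappa$ is known, the factor $H$ becomes $H^{2/3}$.

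• **Comparison to existing works.** Part (c) uses the idea of [5, 6] of paying for exploration with the finite-$H$ gap in the ratio. It extends the horizon-independent guarantee of [6] to a continuous variable, a moving comparator and nonsubmodular rewards, with a larger polynomial factor.

Our proofs use no result of [1]. The argument there applies the greedy bound to a function on sequences of elements and takes its curvature to be $c$. This can fail: for $g_t(S)=|S|$, two sequences that differ in a single round show that the curvature is at least $1-1/T$. Proposition 3 avoids this step.

### 4.3 A matching lower bound

**Theorem 3.** There are absolute constants $n_0\ge3$ and $c_0>0$ with the following property. Let $n,H,V,T$ be positive integers with

$$n\ge n_0H,\qquad n\le T/V\le(n/H)^{H/40}.$$

There is a curvature bound $c=\Theta((nV/T)^{1/3})$ such that, for every algorithm, some reward sequence fixed in advance satisfies Assumptions 2–4 and (3)–(4) with $\kappa=1$, has $V^S\le V$ and $V^{\mathbf x}=0$, and yields

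$$R(\alpha)\ge c_0\,C\,(nV)^{1/3}\,T^{2/3}.$$

This holds even if the algorithm knows $c$, has unlimited computation, and observes the whole function $f_t(S_t,\cdot)$. If $G\ge C/D$, the functions $f_t(S,\cdot)$ with $S\neq\emptyset$ can be taken $C/(3HD^2)$-strongly concave.

• **Tightness of Theorem 2.** For $H=\lceil40\ln T\rceil$, the upper restriction on $T/V$ holds automatically. Theorem 2(a) with $B=V$ then matches Theorem 3 in $n$, $V$ and $T$, up to logarithms. Taking also $V=1$ and $n=\lceil n_0H\rceil$ rules out every bound of the form $\mathrm{poly}(n,H)\,T^{2/3-\varepsilon}$ that is uniform in $c$.

The lower bound can also be written as $\Omega(CnV/c^2)$. So the bound in Theorem 2(c) must grow polynomially as $c\to0$, and the faster rates of [5, 6] cannot hold uniformly at the curvature-dependent ratio.

## 5 Applications

Consider the online subset selection model of [1, Section 5],

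$$f_t(S,\mathbf x)=\psi_t\Big(\sum_{i\in S}h_t^i(x_i)\Big),\qquad\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n .$$

Let each $h_t^i$ be nonnegative and concave. Let $\psi_t$ be concave and nondecreasing with $\psi_t(0)=0$. Suppose that Assumption 1 holds and that the rewards are uniformly bounded and Lipschitz. Maximizing each $h_t^i$ separately gives a point $\mathbf x_t^\star$ that satisfies Assumption 4, and $g_t$ is monotone submodular.

If the slopes of $\psi_t$ lie in $[1-c,1]$, then the curvature is at most $c$. Theorem 2(a) gives the ratio $(1-e^{-c})/c$ at rate $T^{2/3}$ without knowledge of $c$. For additive rewards this is the exact regret $R(1)$. For arbitrary $\psi_t$ as above, Theorem 2(c) applies with $\kappa=c=1$. It bounds $R(1-1/e)$ by a multiple of $\mathbb E[\mathcal V]$ that does not depend on $T$, using one observation per round.

## 6 Conclusion

Under two-point feedback, the optimal exponent of $T$ in OMDCO is $1/2$ for one element. For subsets it is $2/3$, among bounds that are polynomial in $n,H$ and uniform in the curvature. We have not shown that the single-point exponents are optimal. The best dependence on $H$, $d$ and $V^{\mathbf x}$ also remains open.

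## References

1. L. Ye, M. Chi, Z.-W. Liu, X. Wang, V. Gupta. Online mixed discrete and continuous optimization: Algorithms, regret analysis and applications. arXiv:2309.07630, 2023.
2. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
3. M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
4. Z. Wan, Z. Zhang. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627, 2026.
5. I. Nikolaou, E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.
6. C. J. Quinn, V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992, 2026.
7. A. Tajdini, L. Jain, K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*, 2024.
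8. M. Conforti, G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Appl. Math.*, 1984.
9. A. A. Bian, J. Buhmann, A. Krause, S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.
10. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
11. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.
12. A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.
13. O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
14. A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
15. H. Luo, M. Zhang, P. Zhao, Z.-H. Zhou. Corralling a larger band of bandits: A case study on switching regret for linear bandits. *COLT*, 2022.
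16. Z. Wang, M. Chi, Z.-W. Liu, L. Ye, C. F. Chiasserini. Learning to sparsify stochastic linear bandits with nearly minimax-optimal regret. arXiv:2605.10151, 2026.
17. K. R. W. Brewer. A simple procedure for sampling πpswor. *Austral. J. Statist.*, 1975.
18. M. Herbster, M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
19. M. Pedramfar, V. Aggarwal. From linear to linearizable optimization. *NeurIPS*, 2024.
20. G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.
21. M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.

## Appendix A. Proofs in Section 3

### A.1 Proof of Proposition 1

Use the Pythagorean inequality for Bregman projections, and then $e^x\le1+x+x^2$ for $x\le1$. For $\mathbf q\in\mathcal Y_\theta$ this gives

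$$K(\mathbf q,\mathbf y_{t+1})\le K(\mathbf q,\mathbf y_t)-\gamma\,\mathbf a_t^\top(\mathbf q-\mathbf y_t)+\gamma^2\sum_iy_{t,i}a_{t,i}^2 .$$

Points of $\mathcal Y_\theta$ have coordinates in $[\theta/n,1]$ that sum to $H$. Hence $0\le K\le H\ln(n/\theta)$ on $\mathcal Y_\theta\times\mathcal Y_\theta$. Sum over each interval on which $\mathbf q_t$ is constant. ∎

### A.2 Proof of Proposition 2

Consider one probe of $h=h_t$ from $\mathbf z$, and put $\mathbf w=(1-\xi)\mathbf x_t^\star$. Let $\hat h(\mathbf z)$ be the average of $h$ over $\mathbf z+\delta\mathbb B$. Then $\hat h$ is concave, $\hat h\le h$, and $\mathbb E\mathbf v=\nabla\hat h(\mathbf z)$ by [11, Lemma 2.1].

*Bias.* The Lipschitz property gives $h(\mathbf x_t^\star)-\hat h(\mathbf w)\le G(\xi D+\delta)$ and $h(\mathbf z)-h(\mathbf x_t)\le G\delta$. These errors sum to at most $3GD\xi$.

Concavity and nonnegativity give a second bound. Every point of $\mathbf w+\delta\mathbb B$ lies in $(1-\xi)\mathbf x_t^\star+\xi\mathcal X$, so $\hat h(\mathbf w)\ge(1-\xi)h(\mathbf x_t^\star)$. With $\nu=\delta/(\xi r)$ we have $\mathbf x_t=(1-\nu)\mathbf z+\nu(\mathbf z+\xi r\mathbf u)$, so $h(\mathbf x_t)\ge(1-\nu)h(\mathbf z)$. Taking the better of the two bounds,

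$$h(\mathbf x_t^\star)-\mathbb E\,h(\mathbf x_t)\le\hat h(\mathbf w)-\hat h(\mathbf z)+\beta_t\le\mathbb E\,\mathbf v^\top(\mathbf w-\mathbf z)+\beta_t.\tag{7}$$

*Second moment.* We have $\mathbb E\|\mathbf v\|^2\le\sigma_t^2$. This is immediate for single-point feedback and for $d=1$. Otherwise, the function $\mathbf u\mapsto(h(\mathbf z+\delta\mathbf u)-h(\mathbf z-\delta\mathbf u))/(2\delta)$ is odd and $G$-Lipschitz. The Poincaré inequality on $\mathbb S$ bounds its second moment by $G^2/(d-1)$ (compare [13]). Thus $\mathbb E\|\mathbf v\|^2\le2dG^2$.

*Telescoping.* Take an interval on which $\iota_t$ is constant. Let $\mathbf z_t$ be the position of that center and $\mathbf w_t=(1-\xi)\mathbf x_t^\star$. Projection is nonexpansive, so

$$\bar\omega_t\mathbf v_t^\top(\mathbf w_t-\mathbf z_t)\le\frac{\|\mathbf w_t-\mathbf z_t\|^2-\|\mathbf w_t-\mathbf z_{t+1}\|^2}{2\eta}+\frac\eta2\bar\omega_t^2\|\mathbf v_t\|^2 .$$

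The first squared distance in the interval is at most $4D^2$. Replacing $\mathbf w_t$ by $\mathbf w_{t+1}$ changes a squared distance by at most $4D\|\mathbf x_t^\star-\mathbf x_{t+1}^\star\|$. Sum over the $V$ intervals, take expectations and use (7). ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Theorem 1

If $\theta>1/2$, the right side of (2) exceeds $CT$, so assume $\theta\le1/2$. Since $\theta\ge1/T$, we have $\ln(n/\theta)\le\ell$. Put $b=\eta\sigma^2$. Then

$$n\gamma b=\frac{\sqrt\ell\,\sigma DB}{CT}\le\theta^2\le\theta .$$

Hence $\gamma a_{t,i}\le\gamma b/y_{t,i}\le1$, and Proposition 1 applies.

Let $F_{t,i}=\mathbb E_t[f_t(i,\mathbf x_t)\mid i_t=i]$. The two terms of $a_{t,i}$ have opposite signs, so

$$\mathbb E_ta_{t,i}=F_{t,i}-C+\frac b{y_{t,i}},\qquad\gamma\,\mathbb E_t\sum_iy_{t,i}a_{t,i}^2\le\gamma nC^2+nb .$$

Apply Proposition 1 with $\mathbf q_t=(1-\theta)\mathbf 1_{\{i_t^\star\}}+\theta\mathbf 1/n$. Since $1-\theta\ge1/2$,

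$$\mathbb E\sum_t\Big(F_{t,i_t^\star}+\frac b{2y_{t,i_t^\star}}-f_t(i_t,\mathbf x_t)\Big)\le\frac{\ell\,\mathbb E[\mathcal V]}\gamma+(\gamma nC^2+2nb+\theta C)T .$$

Next apply Proposition 2 with $\iota_t=i_t^\star$. Here $\mathbb E_t\bar\omega_t=1$ and $\mathbb E_t\bar\omega_t^2=1/y_{t,i_t^\star}$, so

$$\mathbb E\sum_t\Big(f_t(i_t^\star,\mathbf x_t^\star)-F_{t,i_t^\star}-\frac b{2y_{t,i_t^\star}}\Big)\le\frac{2D^2\,\mathbb E[\mathcal V]}\eta+3GD\xi T .$$

Adding the two inequalities cancels the inverse probabilities. Substituting the parameters bounds the regret by

$$\sqrt{nBT}\big((C\sqrt\ell+2\sigma D)\Upsilon+M\big)+3GD\xi T,$$

which implies (2). Optimality of the comparator was never used. Parts (a) and (b) follow by substitution; in (b), the case $nB>T$ is trivial. ∎

### B.2 Proof of Proposition 3

*The weights.* By Lemma 1(a) in Appendix C and (5),

$$A(P)-\sum_{i\notin P}\pi(i\mid P)A(P+i)=\tau(P)\sum_{i\notin P}y_i\,\frac{A(P)-A(P+i)}{1-b_iA(P+i)}\le\tau(P).$$

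Thus $A(P)\le\tilde A(P)$, and $0<\zeta_k\le1$. Also $\tau(P)\le1/m(P)\le1$, so $W\le H$.

Both $\zeta_k$ and $\mu_k$ are determined by $s_1,\dots,s_{k-1}$. We claim that

$$\mathbb E\Big[\sum_{k>l}\mu_k\ \Big|\ s_1,\dots,s_l\Big]=\zeta_lA(P_l),\qquad0\le l\le H.\tag{8}$$

Both sides vanish for $l=H$. If (8) holds for $l+1$, then its left side for $l$ equals $\zeta_{l+1}\tilde A(P_l)=\zeta_lA(P_l)$. This proves the claim. It follows that $\mathbb EW=A_\lambda\le1$ and

$$\mathbb EW^2\le2\,\mathbb E\sum_k\mu_k\sum_{l\ge k}\mu_l\le2\,\mathbb EW\le2 .$$

The statements about $w_i$ follow, and $|Q_i|<H$ by construction.

*An affine function.* Put $\varphi_l=g(s_l\mid P_{l-1})\ge0$. For $\mathbf p\in\mathbb R^n$ define

$$U(\mathbf p)=\mathbb E\sum_{k=1}^H\mu_k\Big[\sum_{i\notin P_{k-1}}p_i\,g(i\mid P_{k-1})+\sum_{l<k}\big(\lambda+(1-\lambda)p_{s_l}\big)\varphi_l\Big].$$

By steps 3 and 4 of Algorithm 2, the coefficient of $p_i$ is $\mathbb E[w_ig(i\mid Q_i)]$. So the right side of (6) is $U(\mathbf 1_O)-U(\mathbf y)$.

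*The value at $\mathbf 1_O$.* We use the basic inequality of the greedy analysis [8, 9]. Let $P=P_{k-1}$. Adding the elements of $P\setminus O$ to $O$ in order and using (4) gives

$$g(O\cup P)\ge g(O)+(1-c)\sum_{l<k,\ s_l\notin O}\varphi_l .$$

Combine this with (3) and $g(P)=\sum_{l<k}\varphi_l$:

$$\kappa g(O)\le\sum_{i\in O\setminus P}g(i\mid P)+c\kappa\sum_{l<k,\ s_l\notin O}\varphi_l+\kappa\sum_{l<k,\ s_l\in O}\varphi_l .$$

Since $c\kappa\le\lambda$ and $\kappa\le1$, every bracket in $U(\mathbf 1_O)$ is at least $\kappa g(O)$. Hence $U(\mathbf 1_O)\ge\kappa A_\lambda g(O)$.

*The value at $\mathbf y$.* By (5), $\tau(P)y_i=\pi(i\mid P)(1-b_iA(P+i))$. The first sums in the brackets therefore contribute

$$\mathbb E\sum_k\zeta_k\big(1-b_{s_k}A(P_k)\big)\varphi_k .$$

By (8), the second sums contribute $\mathbb E\sum_l\zeta_l\,b_{s_l}A(P_l)\varphi_l$. Hence $U(\mathbf y)=\mathbb E\sum_k\zeta_k\varphi_k\le\mathbb E\,g(P_H)$, which proves (6). ∎

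### B.3 Proof of Theorem 2

We first derive a bound for general parameters with $\gamma NHC\le1$. Fix $\lambda\in\Lambda$ with $\lambda\ge c\kappa$. Write $\mathbf y_t=\mathbf y_t^\lambda$ and $\mathbf p_t=\mathbf 1_{S_t^\star}$. Since $H<n$, we have $\mathcal Y_\theta\subset(0,1)^n$, so the sampler is well defined. Let $\mathbf a_t$ be the gain given to $\mathbf y^\lambda$ in round $t$, with $\mathbf a_t=\mathbf 0$ if there is no update.

*Step 1: decomposition.* Let $I^\pm_{t,i}$ indicate that round $t$ explores with $(\lambda,i,\pm)$. Each such event has probability $1/N$ and is independent of the sampler. Define

$$e^\pm_{t,i}=\mathbb E_t\big[NI^\pm_{t,i}\,w_i\,\big(g_t(S_t)-f_t(S_t,\mathbf x_t)\big)\big].$$

These numbers are nonnegative by Assumption 4, and

$$\mathbb E_t[w_ig_t(i\mid Q_i)]=\mathbb E_ta_{t,i}+e^+_{t,i}-e^-_{t,i}.$$

Insert this into (6) with $O=S_t^\star$ and drop the nonpositive error terms:

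$$\kappa A_\lambda C_t-\mathbb E_tg_t(S_t^\lambda)\le\mathbb E_t\,\mathbf a_t^\top(\mathbf p_t-\mathbf y_t)+\sum_{i\in S_t^\star}e^+_{t,i}+\sum_iy_{t,i}e^-_{t,i}.\tag{9}$$

*Step 2: the discrete term.* Proposition 3 gives $\gamma a_{t,i}\le\gamma NHC\le1$, $|\mathbb E_ta_{t,i}|\le C_t$ and $\mathbb E_ta_{t,i}^2\le4NC_t^2$. Apply Proposition 1 with $\mathbf q_t=(1-\theta)\mathbf p_t+\theta\frac Hn\mathbf 1$, for which $\|\mathbf p_t-\mathbf q_t\|_1\le2H\theta$. The first terms of (9) then have expected sum at most

$$H\,\mathbb E\Big[\frac{\mathcal V\ln(n/\theta)}\gamma+\sum_t\big(4\gamma NC_t^2+2\theta C_t\big)\Big].$$

*Step 3: the continuous terms.* Put

$$\Gamma=\mathbb E\Big[\frac{2D^2\mathcal V}\eta+\sum_t\big(\eta N\sigma_t^2+\beta_t\big)\Big].$$

For $j\in[H]$, let $o_t$ be the $j$-th smallest element of $S_t^\star$. This sequence changes at most $V^S-1$ times. Apply Proposition 2 to the centers $\mathbf z^{\lambda,o_t}$. The weight $\bar\omega_t=NI^+_{t,o_t}w_{o_t}$ has $\mathbb E_t\bar\omega_t\le1$ and $\mathbb E_t\bar\omega_t^2\le2N$. Hence $\mathbb E\sum_te^+_{t,o_t}\le\Gamma$ for each $j$.

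The center $\mathbf z^{\lambda,0}$ has weight $\bar\omega_t=\sum_iNI^-_{t,i}w_iy_{t,i}/H$. At most one term is nonzero and $\sum_iy_{t,i}=H$, so the same two moment bounds hold. Proposition 2 gives $\mathbb E\sum_t\sum_iy_{t,i}e^-_{t,i}\le H\Gamma$. The last two terms of (9) thus contribute at most $2H\Gamma$.

*Step 4: exploitation.* Let $I_t$ indicate exploitation. The subroutine $\mathcal M$ faces the rewards $(\lambda',\mathbf x)\mapsto I_tf_t(S_t^{\lambda'},\mathbf x)$, which are fixed before its own draws in round $t$. Let $R_{\mathcal M}$ be its regret against $(\lambda,\mathbf x_t^\star)$. Rewards are nonnegative, so

$$\mathbb E\sum_tf_t(S_t,\mathbf x_t)\ge\mathbb E\sum_tI_tg_t(S_t^\lambda)-R_{\mathcal M}\ge\mathbb E\sum_t\big(g_t(S_t^\lambda)-\rho C_t\big)-R_{\mathcal M}.$$

Combining the four steps gives

$$\begin{aligned}R(\kappa A_\lambda)\le{}&R_{\mathcal M}+H\Big(\frac{\ln(n/\theta)}\gamma+\frac{4D^2}\eta\Big)\mathbb E[\mathcal V]\\&+\mathbb E\sum_t\Big(\rho C_t+H\big(4\gamma NC_t^2+2\eta N\sigma_t^2+2\beta_t+2\theta C_t\big)\Big).\end{aligned}\tag{10}$$

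*Proof of (a) and (b).* Let $\lambda$ be the smallest element of $\Lambda$ with $\lambda\ge c\kappa$. The grid has ratio $1-\frac1{2H}$ and its least element is at most $1/T$. Hence $\lambda(1-\frac1{2H})\le c\kappa+1/T$, and this also holds when $\Lambda=\{c\kappa\}$. Lemma 1(b) gives $\kappa A_\lambda\ge\alpha-1/T$.

Theorem 1 gives $R_{\mathcal M}\le3M\sqrt{LBT}\,\Upsilon+3GD\xi T$. Substituting the parameters into (10) yields

$$R(\alpha)\le\rho CT+\big(4H\sqrt N+3\sqrt L\big)M\sqrt{BT}\,\Upsilon+(2H+1)C+(6H+3)GD\xi T .$$

Since $N\ge6L$, $H\ge2$ and $T\ge3$, we have $3\sqrt L\le H\sqrt N$ and $(2H+1)C\le HM\sqrt{NBT}$. Therefore

$$R(\alpha)\le\rho CT+9HM\sqrt{nLBT/\rho}\;\Upsilon+8HGD\xi T.\tag{11}$$

If $\gamma NHC>1$, then $HM\sqrt{NBT}>CT$, so (11) holds trivially in that case too.

If the prescribed $\rho$ equals $1$, both claims follow from $R(\alpha)\le CT$. Otherwise, in (a),

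$$\rho CT=HM\sqrt{nLBT/\rho}=(CM^2H^2nLB)^{1/3}T^{2/3}.$$

In (b) we have $M=\tilde O(H/\rho)$, so each term of (11) is $\tilde O(\rho T)\Upsilon$. Finally, $L=O(H\ln T)$.

*Proof of (c).* Let $\lambda=c\kappa$, $\Lambda=\{\lambda\}$ and $\Delta=c\kappa^2/(8H)=30H\xi$. By Lemma 1(b) and $\int_0^1se^{-s}ds>1/4$,

$$\kappa A_\lambda-\alpha\ge\kappa\int_0^1e^{-\lambda s}\frac{\lambda s}{2H}\,ds\ge\Delta .$$

Choose

$$\rho=\frac\Delta2,\qquad\theta=\xi,\qquad\delta=\xi^2r,\qquad\gamma=\frac\xi{NC},\qquad\eta=\frac{\xi C}{N\sigma^2}.$$

Then $\gamma NHC\le1$, $\gamma NC_t^2\le\xi C_t$, $\eta N\sigma_t^2\le\xi C_t$ and $\beta_t\le2\xi C_t$.

Since $L=1$, the subroutine $\mathcal M$ is a single center used with weight one. Give it the same $\xi,\delta,\eta$. Proposition 2 yields

$$R_{\mathcal M}\le\frac{2D^2}\eta\,\mathbb E[\mathcal V]+3\xi\,\mathbb E\sum_tC_t .$$

The total coefficient of $\mathbb E\sum_tC_t$ in (10) is now at most $\Delta/2+(12H+3)\xi\le\Delta$. The gap $\kappa A_\lambda-\alpha$ cancels it, and so

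$$R(\alpha)\le\Big(\frac{HNC\ln(n/\xi)}\xi+\frac{(4H+2)ND^2\sigma^2}{\xi C}\Big)\mathbb E[\mathcal V].$$

The claim follows from $5HN\le n/\xi$ and $\sigma=dC/(\xi^2r)$. ∎

### B.4 Proof of Theorem 3

We hide an optimal set, as in [20], and control the curvature with a large modular term, as in [21]. Our perturbation is designed so that the hidden set can be detected essentially only by leaving part of the budget unused.

Let $\nu>0$ be a small absolute constant, fixed below. Put

$$n_0=4/\nu^2,\qquad\epsilon=\Big(\frac{\nu nV}{4T}\Big)^{1/3}\le\nu^{1/3},\qquad c=1.2\,\epsilon .$$

*Step 1: the rewards.* Given $O\subseteq[n]$ with $|O|=H$, write

$$a=\frac{|S\cap O|}H,\qquad b=\frac{|S\setminus O|}H,\qquad s=a+b .$$

Let $\psi(a)=a^2-(a-0.1)_+^2$, where $x_+=\max\{x,0\}$. This function is convex on $[0,1]$, with slopes in $[0,0.2]$. Define

$$\phi(S)=a(1-b)_+-(b-1)_+-\psi(a).$$

For $i\in O\setminus S$,

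$$H\phi(i\mid S)=(1-b)_+-H\big(\psi(a+1/H)-\psi(a)\big)\in[-0.2,1].$$

For $i\notin O\cup S$, the quantity $H\phi(i\mid S)$ equals $-a$ if $b<1$, and $-1$ if $b\ge1$. All these marginals are nonincreasing in $a$ and $b$, so $\phi$ is submodular. On feasible sets,

$$\phi(S)=a(1-s)+(a-0.1)_+^2\ge0,\qquad\phi(O)=0.81.\tag{12}$$

Let $Z_t$ be independent and uniform on $[1,2]$. Fix a smooth function $\chi$ on $[1,2]$ with $0\le\chi(z)\le z$, $\chi(1)=\chi(2)=0$ and $\mathbb E\chi(Z_t)\ge0.99\,\mathbb EZ_t$. Take $\nu$ small enough that $\epsilon\le\epsilon_0=\min\{0.2,\ 1/(2\max|\chi'|)\}$.

Split $[T]$ into $V$ blocks of length at most $2T/V$. In each block draw an independent uniform set $O$ of size $H$, and put

$$g_t(S)=\frac C3\big(Z_ts+\epsilon\chi(Z_t)\phi(S)\big).$$

In units of $CZ_t/(3H)$, the marginals of an element of $O$ lie in $[1-0.2\epsilon,1+\epsilon]$. Those of any other element lie in $[1-\epsilon,1]$. So $g_t$ is normalized, monotone and submodular, with curvature at most $c$. By (12), $\phi(S)\le(1-s)+0.81$ on $\mathcal I$. Hence $g_t(S)\le g_t(O)\le C$ on $\mathcal I$.

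Set $f_t(S,\mathbf x)=g_t(S)$. For the strongly concave version, multiply by $1-\|\mathbf x\|^2/(2D^2)$. In both cases the assumptions hold with $(S_t^\star,\mathbf x_t^\star)=(O,\mathbf 0)$. The feedback is determined by $g_t(S_t)$, and the reward is at most $g_t(S_t)$.

*Step 2: regret in one block.* Fix a block of length $T_0$. Condition on earlier blocks and on the algorithm's random seed. Call a played set a *hit* if $a>0.1$.

We have $\mathbb E[g_t(S)\mid O]=\frac C2(s+\bar\epsilon\phi(S))$ for a constant $\bar\epsilon\in[0.99\epsilon,\epsilon]$. Since $\alpha\ge1-c/2$ and $\epsilon\le0.2$,

$$\alpha(1+0.81\bar\epsilon)\ge(1-0.6\epsilon)(1+0.8\epsilon)\ge1+0.1\epsilon .$$

Write $s_t=|S_t|/H$. By (12), the expected $\alpha$-regret of round $t$ given $O$ and $S_t$, in units of $C/2$, is at least

$$0.1\epsilon+\tfrac12(1-s_t)-\epsilon\,\mathbb I\{S_t\text{ is a hit}\}.$$

Let $\mathcal E$ be the event that the block contains a hit and $\sum_t(1-s_t)\le2\epsilon T_0$. Outside $\mathcal E$, these terms sum to at least $0.1\epsilon T_0$. On $\mathcal E$, they sum to at least $-0.9\epsilon T_0$. The expected regret of the block is therefore at least

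$$\tfrac C2\,\epsilon T_0\,\big(0.1-\Pr(\mathcal E)\big).\tag{13}$$

It remains to show that $\Pr(\mathcal E)\le1/20$.

Stop the algorithm just before $\sum_t(1-s_t)$ would exceed $2\epsilon T_0$. Also replace $\phi$ by $a(1-s)$ in the feedback, which changes nothing before the first hit. Let $\mathbb P$ be the resulting joint law of $O$ and the observations. Then $\Pr(\mathcal E)\le\mathbb P(\text{hit})$.

*Step 3: a reference law.* The empty set gives no information. Under $\mathbb P$, the feedback for $S_t\ne\emptyset$ is equivalent to $Z_t+\vartheta_t\chi(Z_t)$, where

$$\vartheta_t=\epsilon(1-s_t)\frac{|S_t\cap O|}{|S_t|}.$$

For $\vartheta\in[0,\epsilon_0]$, the map $z\mapsto z+\vartheta\chi(z)$ is a diffeomorphism of $[1,2]$. The density $p_\vartheta$ of the observation is at least $2/3$, and it is jointly smooth in $\vartheta$ and its argument. Bounding relative entropy by the chi-square divergence gives

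$$\mathrm{KL}(p_\vartheta\,\|\,p_{\vartheta'})\le K_0(\vartheta-\vartheta')^2$$

for an absolute constant $K_0$.

In round $t$, give each $i\in S_t$ a load of $(1-s_t)/|S_t|$. Let $X_t$ be the set of elements whose total load, including round $t$, exceeds $\epsilon^{-2}$. These sets increase with $t$. By the stopping rule, $|X_t|\le2\epsilon^3T_0\le\nu n$.

Define $\mathbb Q$ in the same way as $\mathbb P$, with $\vartheta_t$ replaced by

$$\vartheta_t'=\epsilon(1-s_t)\frac{|S_t\cap O\cap X_t|}{|S_t|}.$$

On every path,

$$\sum_t(\vartheta_t-\vartheta_t')^2\le\epsilon^2\sum_{i\in O}\ \sum_{t:\ i\in S_t\setminus X_t}\frac{1-s_t}{|S_t|}\le H .$$

The chain rule gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le K_0H$.

*Step 4: hits are rare under $\mathbb Q$.* Given the $Z_t$, the run under $\mathbb Q$ depends on $O$ only through adaptive membership queries, one for each element that enters $X_t$. Pad these to exactly $\lfloor\nu n\rfloor$ distinct queries.

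The number of positive answers is then hypergeometric. With $k=\lceil H/20\rceil$, it is at least $k$ with probability at most $\binom Hk\nu^k\le2^H\nu^{H/20}$.

Given the $Z_t$ and the answers, the played sets are fixed, and the rest of $O$ is uniform among at least $n/2$ unqueried elements. So a given $S_t$ contains at least $k$ unqueried elements of $O$ with probability at most $2^H(2H/n)^{H/20}$.

A hit requires one of these two events. The hypotheses of the theorem give

$$T_0(2H/n)^{H/20}\le2(4H/n)^{H/40}\le2\nu^{H/20}.$$

Hence $\mathbb Q(\text{hit})\le3\cdot2^H\nu^{H/20}\le(6\nu^{1/20})^H$. By data processing,

$$\mathbb P(\text{hit})\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\text{hit}))}\le\frac{K_0+1}{\ln\big(1/(6\nu^{1/20})\big)}\le\frac1{20}$$

once $\nu$ is a sufficiently small absolute constant.

Summing (13) over the blocks gives expected regret at least $C\epsilon T/40$. Some realization of the sets $O$ and the variables $Z_t$ attains at least this value. ∎

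## Appendix C. Auxiliary Result

**Lemma 1.** In the notation of Section 4.2, the following hold.

(a) For $|P|<H$ and $i\notin P$,

$$A(P)-A(P+i)\le\frac{1-b_iA(P+i)}{m(P)} .$$

(b) For $\lambda\in[0,1]$,

$$A_\lambda\ge\int_0^1\exp\Big(-\lambda s\big(1-\tfrac1{2H}\big)\Big)\,ds .$$

*Proof.* (a) Write $j=H-|P|$, $m=m(P)\ge j$, $y=y_i$ and $m'=m-y$. The claim is equivalent to $mA(P)-1\le(m-b_i)A(P+i)$. For $j=1$ both sides vanish.

Let $j\ge2$, so that $m'>1$. Since $m-b_i=m'-\lambda(1-y)$, the claim reads

$$\sum_{l=1}^{j-1}\Big(1-\frac\lambda m\Big)^l\le\Big(1-\frac{\lambda(1-y)}{m'}\Big)\sum_{l=1}^{j-1}\Big(1-\frac\lambda{m'}\Big)^{l-1}.$$

We compare the two sides term by term. By Bernoulli's inequality, the $l$-th term on the right is at least $(1-\lambda/m')^{l-y}$.

Put $u=m-l\ge1\ge\lambda$ and $F(x)=(x-u)\ln(1-\lambda/x)$. On $[m',m]$,

$$F'(x)=\ln\Big(1-\frac\lambda x\Big)+\frac\lambda x\cdot\frac{x-u}{x-\lambda}\le-\frac\lambda x+\frac\lambda x=0 .$$

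Thus $(1-\lambda/m')^{l-y}=e^{F(m')}\ge e^{F(m)}=(1-\lambda/m)^l$.

(b) Summing the geometric series shows that $A_\lambda=\int_0^1(1-\lambda s/H)^{H-1}ds$. The function $x\mapsto(H-1)\ln(1-x/H)$ is concave and vanishes at $0$. Its value at $1$ is

$$-1+\sum_{l\ge1}\frac1{l(l+1)H^l}\ge-1+\frac1{2H}.$$

It is therefore at least $-x(1-\frac1{2H})$ on $[0,1]$. Take $x=\lambda s$, exponentiate and integrate. ∎
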